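# Beyond Star Packings: Exact and Approximation Algorithms for Packing Large Trees of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *$(k,T)$-tree* is a tree with at least $k$ nodes and maximum degree at most $T$, where $k,T\ge 2$. Node-disjoint $(2,T)$-trees cover the same node sets as $T$-star packings, which Babenko and Gusakov reduced to network flows. We ask how far $k$ can be raised before the problem changes its nature.

Let a graph $G$ have $n$ nodes, $m$ edges and non-negative node weights. For $k\le T$, two flow computations find a packing of $(k,T)$-trees that covers the maximum weight, so $m^{1+o(1)}$ time suffices. For $k=T+1$ the problem contains non-bipartite perfect matching and is still polynomial. For fixed $T$ and $k\le T+1$ our algorithms take $O(m\sqrt n\log n)$ time, or $O(m\sqrt n)$ for unit weights. They also yield a min-max formula. For $k\ge T+2$ it is NP-complete to decide whether all nodes can be covered.

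For arbitrary $k$, suppose that deleting any node set $S$ leaves at most $T|S|$ components with fewer than $k$ nodes. We prove that all nodes can then be covered by disjoint $(k,T+2)$-trees, and that $T+1$ does not suffice in general. This approximates the least feasible degree bound within an additive 2.

**Keywords and phrases** star packings, generalized matchings, flows, degree-bounded forests.

## 1 Introduction

### 1.1 Preliminaries

A *$T$-star packing* is a family of node-disjoint stars, each having between 1 and $T$ edges. For $T=1$ this is a matching, and one has to deal with blossoms. For $T\ge2$ the blossoms disappear: Babenko and Gusakov [2] showed that an optimal packing can be read off a network flow, even when nodes carry non-negative weights.

The shape of a star is inessential here. Any tree with at least two nodes and maximum degree at most $T$ falls apart into such stars if one repeatedly deletes an edge between two non-leaves. Star packing thus combines an upper bound $T$ on degrees with the lower bound 2 on the size of a piece. We study what happens when the lower bound is raised.

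▶ **Definition 1.** A *$(k,T)$-tree* is a tree with at least $k$ nodes and maximum degree at most $T$. A *$(k,T)$-packing* in a graph $G$ is a family of node-disjoint subgraphs that are $(k,T)$-trees. It is a *$(k,T)$-factor* if it covers all nodes.

Graphs are simple and undirected. We write $n:=|VG|$ and $m:=|EG|$, and assume $n=O(m)$ in time bounds. Unless stated otherwise, $k,T\ge2$.

Two lines of the $(k,T)$-plane are well understood. For $k=2$, a factor criterion and an augmenting algorithm appear in [22, 1, 14]. For $T=2$ the pieces are paths. Kaneko [18] characterized the graphs with a $(3,2)$-factor; see [19] for a min-max formula and [13, 7] for polynomial algorithms. Paths with at least $k\ge4$ nodes give an NP-hard problem [21, 12]. Raising the lower bound while insisting that the pieces be stars leads to NP-hardness at once [14, 16].

The closest earlier work concerns *$T$-piece packings*, studied by Hartvigsen, Hell and Szabó [13] and by Janata, Loebl and Szabó [17]. A $T$-piece is a connected graph of maximum degree exactly $T$. For $T=2$ this is the $(3,2)$-problem. For $T\ge3$ the problems differ: for instance, a long path contains no $T$-piece. The suns defined below extend those of Kaneko and are special cases of the galaxies of [13]. The decomposition in [17] could also serve as a starting point for our problem. We take another route, which needs only standard flow and matching subroutines.

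### 1.2 Our Contribution

We show that the assumption $T\ge2$ of [2] is the case $k=2$ of the condition $T\ge k$. For non-negative node weights the picture is as follows.

| Range | Contains | Solved by |
|---|---|---|
| $k\le T$ | bipartite perfect matching | two flow computations |
| $k=T+1$ | general perfect matching | a constant number of degree-constrained subgraph computations and one flow |
| $k\ge T+2$ | 3-dimensional matching | (NP-hard) |

Section 2 reduces the first two cases to an assignment problem, given a structure that we call a frame. Section 3 obtains a frame from a degree-bounded subgraph with as many edges as possible. For $k\le T$ a fractional such subgraph is enough. We deduce a factor criterion containing those of [22, 1] for stars and of [18] for paths. For fixed $T$ and unit weights the running time is $O(m\sqrt n)$. We know of no such bound in the literature even for $(k,T)=(3,2)$.

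Section 4 proves hardness in the third case. It also shows that the criterion for $k\le T$ guarantees a factor for every $k$ once the degree bound is relaxed by 2.

## 2 Reduction to an Assignment Problem

### 2.1 Deficient Graphs

A connected graph is *small* if it has fewer than $k$ nodes and *large* otherwise. A *$T$-subgraph* is a spanning subgraph of maximum degree at most $T$, and its nodes of degree $T$ are *full*. Spanning trees of the large components of a $T$-subgraph form a packing.

Throughout Sections 2 and 3 we assume $k\le T+1$, so a full node always lies in a large component. We fix weights $w\colon VG\to\mathbb Q_+$ and minimize the weight of the nodes *missed* by a packing.

A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching.

▶ **Definition 2.** A *sun* is obtained from a factor-critical graph with at least three nodes (the *core*) by attaching $T-1$ new leaves to every node. A connected graph $Q$ is *deficient* if it is small, or if $k=T+1$ and $Q$ is a sun. Its *loss* $\lambda(Q)$ is $w(VQ)$ in the first case and the least weight of a leaf in the second.

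▶ **Lemma 3.** *Let $Q$ be deficient.*

*(a) $Q$ has no factor, and the least weight missed by a packing in $Q$ is $\lambda(Q)$. If $Q$ is a sun, then for each leaf $a$ some packing misses only $a$.*

*(b) For each node $v$, there is a $T$-subgraph of $Q$ in which $v$ is not full and all components avoiding $v$ are large.*

**Proof.** If $Q$ is small, then (a) is clear. For (b) take $Q$ itself, whose degrees are at most $k-2<T$.

Let $Q$ be a sun with core $H$. A packing that covers all leaves uses all pendant edges. It then uses at most one core edge at each core node. It must use one, since a core node and its leaves make only $T<k$ nodes. This gives a perfect matching of $H$, which is impossible as $|VH|$ is odd. So some leaf is missed.

Let $a$ be a leaf at $x\in VH$, and let $y$ be a neighbor of $x$ in $H$. Take a perfect matching of $H-y$, the edge $xy$, and all pendant edges except $xa$. All core nodes are full and only $a$ is missed.

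For (b), let $x$ be $v$ if $v\in VH$, and the neighbor of $v$ otherwise. Take all pendant edges and a perfect matching of $H-x$. ◀

### 2.2 Frames

Let $S\subseteq VG$. An *assignment* is a set of edges from $S$ to deficient components of $G-S$, with at most $T$ edges at each node of $S$ and at most one edge at each component. Its *loss* is the total loss of the deficient components that it does not meet. Let $\Lambda(S)$ be the least loss of an assignment.

Let $Q$ be any component of $G-S$, and let $E'$ be a set of edges between $Q$ and $S$. An *extension* of $E'$ is a spanning subgraph $J$ of $Q$ such that all nodes of $Q$ have degree at most $T$ in $J\cup E'$, and each small component of $J$ meets an edge of $E'$.

▶ **Definition 4.** A set $S$ and a $T$-subgraph $F$ of $G$ form a *frame* if:

(i) no edge of $F$ has both ends in $S$, and each node of $S$ has degree at least $k-1$ in $F$;

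(ii) for each component $Q$ of $G-S$, each set $E'$ of edges of $F$ between $Q$ and $S$ has an extension, except when $Q$ is deficient and $E'=\emptyset$.

▶ **Theorem 5.** *For any $S$, every packing misses weight at least $\Lambda(S)$. If $(S,F)$ is a frame and $M$ is an assignment, then some packing covers all nodes outside the deficient components not met by $M$, and misses weight at most the loss of $M$.*

Given a frame, it therefore remains to find an assignment of least loss. Join a source to each deficient component $Q$ by an arc of capacity 1 and cost $\lambda(Q)$. Join $Q$ to its neighbors in $S$ by arcs of capacity 1, and join each node of $S$ to a sink by an arc of capacity $T$. These latter arcs have zero cost. Integer flows of maximum cost give the desired assignments.

The plan of decomposing first and then assigning the bad components goes back to Cornuéjols, Hartvigsen and Pulleyblank [8].

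### 2.3 Proof of Theorem 5

Consider a packing. For each deficient component joined to $S$ by an edge of the packing, select one such edge. The selected edges form an assignment. On every other deficient component $Q$ the packing restricts to a packing of $Q$, which misses weight at least $\lambda(Q)$. This proves the first claim.

For the second claim we use an exchange of Mendelsohn–Dulmage type. Initially let $E^*$ consist of the edges of $F$ incident to $S$. While some edge $uv\in M$, $u\in S$, leads to a component not met by $E^*$, insert $uv$ into $E^*$. If $u$ now has $T+1$ edges, delete one that is not in $M$.

Edges of $M$ are never deleted, so there are at most $|M|$ steps. No step decreases a degree in $S$, so these degrees stay between $k-1$ and $T$. At the end $E^*$ meets every component met by $M$. Let $E'$ be the final set of edges at a component $Q$. There are three cases.

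**Case I:** an edge was inserted at $Q$. Then $Q$ is deficient and $E'$ consists of this edge alone. Lemma 3(b) gives an extension.

**Case II:** no edge was inserted, and either $E'\ne\emptyset$ or $Q$ is not deficient. Definition 4(ii) gives an extension.

**Case III:** $Q$ is deficient and $E'=\emptyset$. Then $M$ does not meet $Q$. Use a packing of $Q$ that misses weight $\lambda(Q)$.

The union of these subgraphs with $E^*$ is a $T$-subgraph. Each node of $S$ has at least $k-1$ neighbors in it, so lies in a large component. Hence so does every node treated in Cases I and II. ◀

## 3 Polynomial Cases

### 3.1 Frames from Network Flows

▶ **Lemma 6.** *If $k\le T$, then one max-flow computation and linear additional time yield a frame $(S,F)$. All the required extensions can be taken to be $F[VQ]$.*

**Proof.** We use the network of [2] with different capacities. It has a source $s$, a sink $t$, and two copies $v^1,v^2$ of each node $v$. The arcs $(s,v^1)$ and $(v^2,t)$ have capacity $T$. Each edge $uv$ gives arcs $(u^1,v^2)$ and $(v^1,u^2)$ of capacity 1.

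The network is invariant under the reflection that swaps $s$ with $t$, swaps each $v^1$ with $v^2$, and reverses all arcs. Average an integer maximum flow with its reflection. The resulting maximum flow sends the same amount $x(uv)\in\{0,\frac12,1\}$ along both arcs of an edge $uv$.

Let $Z$ be the set reachable from $s$ in its residual network, and put
$$L:=\{v\mid v^1\in Z\},\qquad S:=\{v\mid v^2\in Z\}.$$
The reflection of $Z$ is the set of nodes that can reach $t$, which is disjoint from $Z$. Hence $L\cap S=\emptyset$. Arcs leaving $Z$ are saturated and arcs entering $Z$ are empty. Writing $x(v)$ for the sum of $x$ over the edges at $v$, we get
$$x(v)=T\ \ (v\notin L),\qquad x(uv)=1\ \ (u\in L,\ v\notin S),\qquad x(uv)=0\ \ (u\notin L,\ v\in S).\tag{1}$$

Put all edges of value 1 into $F$. Next consider a component of the graph formed by the edges of value $\frac12$. If it has nodes of odd degree, join them to an auxiliary node and start an Euler tour there. Otherwise start the tour anywhere. Number the edges along the tour $1,2,\dots$ and put the even-numbered edges of $G$ into $F$.

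A node with $d$ edges of value $\frac12$ receives at most $\lceil d/2\rceil$ of them, and at least $d/2-1$ if $d$ is even. By (1), $d$ is even outside $L$. Thus $F$ is a $T$-subgraph in which all nodes outside $L$ have degree at least $T-1\ge k-1$. (This is the only use of $k\le T$.) By (1), all edges of $F$ at $S$ lead to $L$. Property (i) follows.

Let $Q$ be a component of $G-S$ and let $P$ be a small component of $F[VQ]$. Nodes outside $L\cup S$ have at least $k-1$ neighbors in $F-S$, so $VP\subseteq L$. By (1), $F$ contains all edges of $G-S$ at these nodes, whence $P=Q$. So $Q$ is deficient and any nonempty $E'$ meets $P$. This proves (ii). ◀

### 3.2 Frames from Matchings

For $k=T+1$ we cannot afford to lose a unit of degree in rounding. We use the structure theory of degree-constrained subgraphs instead.

Call a spanning subgraph *optimal* if it minimizes $\sum_v|\deg(v)-T|$. A node is *low* if its degree is less than $T$ in some optimal subgraph, and *high* if its degree exceeds $T$ in some optimal subgraph. Partition $VG$ into the sets $S$ (high only), $L$ (low only), $D$ (both) and $C$ (neither). The node sets of the components of $G[D]$ will be called *cells*.

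▶ **Theorem 7** (Lovász [25]; see [26, Sec. 10.2]). *No edge joins $C$ and $D$. Every optimal subgraph contains all edges from $L$ to $L\cup C$ and no edge from $S$ to $S\cup C$. For every optimal subgraph and every cell $K$, the following three numbers sum to 1: the number of $K$–$L$ edges it omits, the number of $K$–$S$ edges it contains, and $\sum_{v\in K}|\deg(v)-T|$.*

Let $x$ belong to a cell $K$. Take an optimal subgraph in which $x$ has degree less than $T$, and let $J_x$ be its restriction to $K$. Theorem 7 implies:

(2) $J_x$ together with all $K$–$L$ edges gives degree $T-1$ to $x$ and degree $T$ to the other nodes of $K$.

A $T$-subgraph is *maximum* if it has the most edges. Deleting an edge at a node of degree above $T$ never increases $\sum_v|\deg(v)-T|$. Hence maximum $T$-subgraphs are optimal.

▶ **Lemma 8.** *If $k=T+1$ and $F$ is a maximum $T$-subgraph, then $(S,F)$ is a frame.*

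**Proof.** Nodes of $S\cup C$ are not low, so they are full in $F$. With Theorem 7 this gives (i).

For (ii), fix $Q$ and $E'$, where $E'\neq\emptyset$ or $Q$ is not deficient. We modify $F':=F[VQ]\cup E'$ in two steps.

First go through the omitted edges of $Q$ between $D$ and $L$, one at a time. Insert such an edge if its end in $L$ is not full. Its other end may temporarily get degree $T+1$. Afterwards:

(3) if a node of $L\cap VQ$ is not full, then all its edges in $Q$ belong to $F'$.

Call a cell in $Q$ *open* if it now has a node of degree other than $T$. By Theorem 7, an open cell meets no edge of $E'$, and all its edges to $L$ are in $F'$.

For $x$ in an open cell, let $P(x)$ consist of $x$ and its neighbors in $L$. Call $x$ *bad* if $|P(x)|=T$ and every edge of $F'$ at a node of $P(x)-x$ has both ends in $P(x)$.

In the second step, choose a node $x$ in each open cell, not bad if possible, and replace the edges inside the cell by $J_x$. This changes no edge at $L\cup C$. By (2), all degrees are now at most $T$. The only non-full nodes of $Q$ outside $L$ are the chosen ones.

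If $F'[VQ]$ is an extension of $E'$, we are done. Otherwise it has a small component $P$ meeting no edge of $E'$. No node of $P$ is full. If $VP\subseteq L$, then (3) gives $P=Q$, so $Q$ is small and $E'=\emptyset$, contrary to assumption.

So $P$ contains the chosen node $x$ of some open cell $K$. Since $|VP|\le T$, it consists of $x$ and its $T-1$ neighbors in $F'$. These lie in $K\cup L$ and are not full, so they lie in $L$. Therefore $VP=P(x)$ and $x$ is bad. By the choice of $x$, all nodes of $K$ are bad.

It follows that the sets $P(y)$, $y\in K$, are disjoint. Their nodes in $L$ are not full and meet no edge of $E'$. By (3), the edges of $Q$ at these nodes stay within the respective sets $P(y)$. As $Q$ is connected, $VQ=\bigcup_{y\in K}P(y)$ and $E'=\emptyset$. By (2), each $J_y$ is a perfect matching of $G[K]-y$, so $G[K]$ is factor-critical.

Since $E'=\emptyset$, the graph $Q$ is not deficient. It is not small, so $|K|\ge3$ and $Q$ has a spanning sun with core $G[K]$. It is not itself a sun, so two leaves $a,b$ of this sun are adjacent in $Q$. Take the packing of the sun that misses only $a$ and add the edge $ab$. Then $b$ has degree $2\le T$, and we have the required extension. ◀

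### 3.3 Min-Max Formula and Running Time

Theorem 5 and Lemmas 6 and 8 together give the following.

▶ **Theorem 9.** *For $k\le T+1$ and non-negative weights, the least weight missed by a $(k,T)$-packing is $\max_S\Lambda(S)$. One set $S$ attains the maximum for all such weights simultaneously.*

▶ **Corollary 10.** *For $k\le T+1$, a graph $G$ has a $(k,T)$-factor if and only if $G-S$ has at most $T|S|$ deficient components for every $S\subseteq VG$.*

**Proof.** In a factor each deficient component needs an edge to $S$, which gives necessity. Conversely, take a frame $(S,F)$. Any family of deficient components of $G-S$ with neighborhood $S'\subseteq S$ consists of components of $G-S'$. So it has at most $T|S'|$ members. By Hall's theorem some assignment meets all deficient components, and Theorem 5 applies. ◀

▶ **Theorem 11.** *Let $k\le T+1$ and let node weights be non-negative. A $(k,T)$-packing of maximum weight can be found:*

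*(a) in polynomial time, with $k$ and $T$ part of the input;*

*(b) in $m^{1+o(1)}$ time if $k\le T$;*

*(c) for fixed $T$, in $O(m\sqrt n\log n)$ time, and in $O(m\sqrt n)$ time for unit weights.*

**Proof.** We may assume $T<n$, since otherwise every large component of $G$ can be covered by a spanning tree. The exchange in Section 2.3 takes linear time.

For $k\le T$ we need only the flow of Lemma 6 and the assignment flow. The families of components met by assignments form a transversal matroid. So the costs $\lambda(Q)$ may be replaced by their ranks in sorted order. Both flow problems then have integer data bounded by $n$, and [6, 5] give (b).

Gabow's algorithm [10] finds a subgraph with the most edges under degree bounds of at most $T$ in $O(m\sqrt{Tn})$ time. This covers the flow of Lemma 6 and the subgraph $F$ of Lemma 8.

For $k=T+1$ we must also find the low and high nodes. Deleting edges at nodes of degree above $T$ turns an optimal subgraph into a maximum $T$-subgraph. By optimality, the other end of a deleted edge has degree at most $T$ before the deletion. So any prescribed node can be treated last. It follows that:

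- $v$ is low if and only if $v$ is not full in some maximum $T$-subgraph;
- $v$ is high if and only if some maximum $T$-subgraph omits an edge $uv$ with $u$ not full.

Form Tutte's auxiliary graph. It has $T$ copies of each node and, for each edge $e=uv$, two adjacent nodes $e_u,e_v$, joined to all copies of $u$ and of $v$, respectively. Maximum matchings covering all the nodes $e_u,e_v$ correspond to maximum $T$-subgraphs. A maximum matching that misses $e_v$ matches $e_u$ to a copy of $u$, and this edge can be traded for $e_ue_v$.

Hence $v$ is low exactly when some maximum matching misses a copy of $v$, and high exactly when some maximum matching misses a node $e_v$. Starting from the matching given by $F$, one search of Edmonds' algorithm finds all such nodes in $O(Tm)$ time [11].

The chosen subgraphs $J_x$ have prescribed degrees and lie in disjoint cells, so one more call to [10] finds them all. Recognizing suns and carrying out Lemma 3 take a constant number of matching computations on disjoint cores. This proves (a).

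For fixed $T$, replace each node of $S$ by $T$ copies. The assignment problem becomes a node-weighted bipartite matching problem, solvable in $O(m\sqrt n\log n)$ time [27, 2]. For unit weights the losses lie in $\{1,\dots,k-1\}$. Add the components in batches of equal loss, largest first, and after each batch augment to a maximum matching by [15]. Augmentations never uncover a component, so this implements the matroid greedy algorithm in $O(m\sqrt n)$ time. ◀

The matching problems used above are themselves special cases of packing.

▶ **Proposition 12.** *For fixed $T$, the following reduce in linear time to deciding whether a $(k,T)$-factor exists: bipartite perfect matching if $k\le T$, and general perfect matching if $k=T+1$.*

**Proof.** In the first case take a bipartite graph with equal sides and attach $T-1$ leaves to each node on one side. In the second case attach $T-1$ leaves to every node. A factor uses all pendant edges, hence at most one original edge at each node that received leaves. It needs an original edge at every node of the other side in the first case, and at every original node in the second. So its original edges form a perfect matching. Conversely, a perfect matching and the pendant edges form a factor. ◀

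## 4 Larger Trees

### 4.1 Hardness

▶ **Theorem 13.** *For all fixed $T\ge2$ and $k\ge T+2$, deciding whether a bipartite graph has a $(k,T)$-factor is NP-complete.*

**Proof.** Membership in NP is clear. We adapt a reduction known from scheduling and fair allocation [24, 4].

For $r\in\{k-2,k-1\}$, a *unit* of size $r$ is an $r$-node tree formed by a root and $T-1$ nonempty pendant paths. It exists because $r\ge T$. Units of size $k-2$ are *light* and those of size $k-1$ are *heavy*. Only roots will have edges leaving their units. Since a unit is small, a factor uses all its edges and, by the degree bound, exactly one further edge at its root.

Take an instance of 3-dimensional matching [20], with disjoint $q$-element sets $X,Y,Z$ and triples $\mathcal E\subseteq X\times Y\times Z$. We may assume that each $x\in X$ lies in $d(x)\ge1$ triples. Create a node for each triple, a light unit for each element of $Y\cup Z$, and $d(x)-1$ heavy units for each $x\in X$. Join the root of each unit to the triples containing its element. The graph is bipartite.

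Every tree of a factor consists of one triple node and some units. To be large it needs a heavy unit or both of its light units. For each $x$, some triple containing $x$ gets no heavy unit, so it takes both light ones. These $q$ triples are disjoint.

Conversely, given $q$ disjoint triples, give each its two light units. This makes $2k-3\ge k$ nodes. Give one heavy unit to each remaining triple. The result is a factor. ◀

### 4.2 Approximation

In this subsection $k\ge2$ and $T\ge1$ are arbitrary. A graph with a $(k,T)$-factor satisfies:

(4) for every $S\subseteq VG$, the graph $G-S$ has at most $T|S|$ small components.

By Corollary 10 the converse holds when $k\le T$. Two extra units of degree make up for any value of $k$.

▶ **Theorem 14.** *There is a polynomial algorithm that, given $G$, $k$ and $T$, finds either a $(k,T+2)$-factor or a set $S$ violating (4).*

For $k=n$ the existence statement follows from Win's theorem on spanning trees [28], and Fürer and Raghavachari [9] approximate the least degree within 1. For the related degree-bounded Steiner forest problem, Lau and Singh [23] obtain additive error 3 together with a cost guarantee.

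We use the local search of [9] in the following form.

▶ **Lemma 15.** *Given a connected graph $G$ and an integer $d\ge1$, one can find in polynomial time a spanning tree $R$ and a set $U$ such that:*

*(a) degrees in $R$ are at least $d$ on $U$ and at most $d$ elsewhere;*

*(b) each component $Q$ of $G-U$ induces a subtree of $R$;*

*(c) for each such $Q$ and each $v\in VQ$, we have a spanning tree of $Q$ whose substitution for $R[VQ]$ leaves all nodes of $Q$ with degree at most $d$, and $v$ with degree less than $d$.*

**Proof.** Start with any spanning tree $R$, and let $U$ be its set of nodes of degree at least $d$. We maintain (a), and (c) for the node sets of the components of $R-U$. Initially both are trivial.

Suppose an edge $ab$ of $G$ joins two components of $R-U$, and let $u\in U$ lie on the $a$–$b$ path of $R$. To *relieve* $u$, make the substitutions (c) for $a$ and $b$, add $ab$, and delete an edge at $u$ from the resulting cycle.

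If some such $u$ has degree above $d$, relieve it and restart with the new tree. This decreases $\sum_v\max(0,\deg(v)-d)$, so it happens at most $2n$ times. Otherwise keep $R$ and remove all nodes of the path from $U$. Property (c) persists in the merged component: old nodes keep their substitutions, and the removed nodes can be relieved. There are at most $n$ such steps between restarts.

When no edge $ab$ remains, (b) holds. ◀

**Proof of Theorem 14.** If $G$ has a small component, output $S=\emptyset$. Otherwise treat the components separately, so assume $G$ is connected and large. Apply Lemma 15 with $d:=T+2$. If $U=\emptyset$, output $R$.

Otherwise look for an edge set $M$ that joins each small component of $G-U$ to $U$ by one edge and has at most $T$ edges at each node of $U$. If there is none, Hall's theorem gives a family of small components whose neighborhood violates (4). So suppose $M$ is found.

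Contract the components of $G-U$ in $R$, and root the resulting tree arbitrarily. Each $u\in U$ has at least $T+1$ children. Define a digraph on the nodes of this tree. Each $u\in U$ has arcs to all its children. Each small component has one arc, along its edge of $M$. Large components have no outgoing arcs.

We claim that every node can reach a large component. If some node cannot, let $Z$ be the set reachable from it, and put $p:=|Z\cap U|\ge1$. Each small component in $Z$ has its edge of $M$ ending in $Z\cap U$, so
$$|Z|\le p+Tp.$$
On the other hand, the children of the nodes in $Z\cap U$ are at least $(T+1)p$ distinct members of $Z$. A member of $Z$ nearest to the root is not among them. Hence $|Z|>(T+1)p$, a contradiction.

For each $u\in U$, keep the edge of $R$ corresponding to the first arc of a shortest path from $u$ to a large component. Keep all edges of $M$. Inside a large component $Q$ use $R[VQ]$. Inside a small one use the tree of Lemma 15(c), with $v$ the end of its edge of $M$.

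Every node is now connected to a large component. Nodes outside $U$ have degree at most $d$ by Lemma 15. A node of $U$ has at most $T$ edges of $M$, the edge it chose, and possibly the edge chosen by its parent. Spanning trees of the components of this subgraph form a $(k,T+2)$-factor. ◀

Running the algorithm for $T=1,2,\dots$ until it succeeds gives the following.

▶ **Corollary 16.** *Given $k$ and a graph with no small component, one can find in polynomial time a spanning forest with no small component whose maximum degree exceeds the least possible by at most 2.*

Condition (4) does not guarantee degree $T+1$ for all $k$. By [3], there is a connected graph $H$ with no Hamiltonian path such that $H-S$ has at most $|S|$ components for every nonempty $S$. Attach $T-1$ leaves to each node of $H$ and put $k:=n$. Deleting a nonempty set $S$ from the new graph leaves at most $(T-1)|S|+|S|$ components, so (4) holds. A $(k,T+1)$-factor would be a spanning tree containing all the added edges, and its remaining edges would form a Hamiltonian path of $H$.

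We leave open whether another method can reduce the error in Corollary 16 to 1.
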